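\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp conditions for the uniqueness of solution of the weighted 1-norm minimization problem with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse vector $x$ with a support estimate $T$ is commonly reconstructed from $y=Ax+e$ by solving
$$
\min\; w\|z_T\|_1+\|z_{T^c}\|_1 \ \text{ subject to } \ \|Az-y\|_2\le\eta ,\qquad w\in[0,1].
$$
For $\eta=0$, Najiya, Sonkar and Sastry proved uniqueness of the solution under a condition on the restricted isometry and orthogonality constants of $A$. We weaken their condition and extend it to every $\eta\ge0$ and all noise with $\|e\|_2\le\kappa\eta$, where $\kappa<1$. Our coefficient of the orthogonality constant is within $7/4$ of the best possible one. We also determine the threshold for uniqueness in terms of the weak restricted isometry constant, for all $w$ and $\kappa$, up to one unit in the order of that constant. At $\kappa=1$, no positive bound on an isometry constant of any fixed order guarantees uniqueness in general.
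\end{abstract}

\section{Introduction}
Compressed Sensing (CS) reconstructs a sparse vector $x\in\R^n$ from $m<n$ linear measurements. When a set $T$ is believed to overlap the support of $x$, one may give its coordinates a reduced weight $w$ in the 1-norm. Vaswani and Lu \cite{VL} analyzed the choice $w=0$, and Friedlander et al.\ \cite{FMSY} treated general $w$. Najiya, Sonkar and Sastry \cite{NSS} adapted the dual certificate of Cand\`es and Tao \cite{CT} to prove uniqueness of the solution for every $w\in[0,1]$ when the data are exact. The strongest recovery conditions of isometry type that we know of are those of Chen and Li \cite{CL1,CL2} and Ge, Chen and Ng \cite{GCN}, which build on the work of Cai and Zhang \cite{CZ1,CZ2}.

For noisy data, these recovery theorems bound the distance from $x$ to an arbitrary minimizer, as does the recent sharp result for the LASSO in \cite{RZ}. They do not say whether there is only one minimizer. That question has an exact answer in terms of a certificate depending on the data \cite{ZYC}. The answer is always positive for columns in general position \cite{Tib}, a property that binary and other structured matrices need not have. One can also reach uniqueness by showing that all minimizers are sparse. The closest results of this kind are the bounds of Foucart, Tadmor and Zhong \cite{FTZ} and Foucart \cite{Fou} for unweighted LASSO-type problems, which do not identify a threshold for uniqueness.

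The present work finds how small the isometry and orthogonality constants have to be for the noisy weighted problem to have a single solution. The answer depends on the ratio $\kappa$ of the noise level to the tolerance. Theorem \ref{thm:roc} contains the 1-norm theorem of \cite{NSS}, dispenses with its constant of highest order, and covers every $\kappa<1$. Theorem \ref{thm:ric} gives a condition on one isometry constant, and Theorem \ref{thm:sharp} supplies matching counterexamples for both.

There are 7 sections. Sections 2 and 3 recall the known results and formulate the problem. Sections 4 and 5 prove the two uniqueness theorems, Section 6 establishes their sharpness, and Section 7 concludes.

\section{Compressed sensing}
Let $A\in\R^{m\times n}$ have columns $a_i$ and transpose $A'$, and let $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$, $A_I$ is the submatrix with columns in $I$, $z_I$ is the vector $z$ with its entries outside $I$ set to zero, and $1_I$ is the indicator vector. An unmarked norm is Euclidean. The restricted isometry constant $\delta_b$ is the least $\delta\ge0$ with
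\begin{equation}\label{rip}
(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2
\end{equation}
for all $b$-sparse $z$. The restricted orthogonality constant $\theta_{b,\tilde b}$ is the least $\theta\ge0$ with $|\ip{Az}{A\tilde z}|\le\theta\|z\|\|\tilde z\|$ for all $b$-sparse $z$ and $\tilde b$-sparse $\tilde z$ with disjoint supports. We write $\theta_b=\theta_{b,b}$. The condition $\delta_s+\theta_s+\theta_{s,2s}<1$ of \cite{CT} has been improved as follows.

\begin{theorem}[Cai and Zhang \cite{CZ1,CZ2}]\label{thm:CZ}
Suppose that $\delta_s+\theta_s<1$, or that $\delta_{s+b}<\sqrt{b/(s+b)}$ for some integer $b\ge s/3$. Then each $s$-sparse $x$ is the only minimizer of $\|z\|_1$ subject to $Az=Ax$. \qed
\end{theorem}

We borrow from \cite{CZ2} the idea of writing a vector as an average of sparse vectors. The following classical fact about weak majorization provides such averages.

\begin{lemma}[{\cite[Section 2.C]{MOA}}]\label{lem:maj}
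Let $z,v\in\R^n$ be nonnegative. Suppose that, for each $l$, the sum of the $l$ largest entries of $z$ is at most the corresponding sum for $v$. Then $z$ is a convex combination of vectors obtained from $v$ by permuting its entries and setting some of them to zero. \qed
\end{lemma}

\section{Compressed sensing with partial support and noise}
Let $x$ have support $N$, let $T\subseteq[n]$ and $w\in[0,1]$. Put $w_i=w$ on $T$, $w_i=1$ off $T$, and $\|z\|_{1,w}=\sum_iw_i|z_i|$. As in \cite{NSS}, let $s=|N|$, $k=|T|$, $t=|T\cap N|$ and $u=|N\setminus T|$. We also set
$$
S=T\cup N,\qquad K=|S|=k+u,\qquad L=\sum_{i\in N}w_i^2=tw^2+u\le K .
$$
Given $y=Ax+e$ and $\eta\ge0$, we consider
\begin{equation}\label{P}
(P^\eta_{1,w})\qquad \min\|z\|_{1,w}\ \text{ subject to }\ \|Az-y\|\le\eta .
\end{equation}
The result to be improved is the following.

\begin{theorem}[Najiya, Sonkar and Sastry \cite{NSS}]\label{thm:NSS}
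Let $y=Ax$ and $\rho=\sqrt{(kw^2+u)/K}$. If
\begin{equation}\label{nss}
\delta_K+\rho\,\theta_K+\theta_{K,2K}<1,
\end{equation}
then $x$ is the only minimizer of $(P^0_{1,w})$. \qed
\end{theorem}

For comparison, we also quote the case $T\subseteq N$ of a condition of higher order.

\begin{theorem}[Chen and Li \cite{CL1}]\label{thm:CL}
Let $y=Ax$, $T\subseteq N$ and $\tilde L=(w\sqrt s+(1-w)\sqrt u)^2$. If $\delta_{s+b}<\sqrt{b/(b+\tilde L)}$ for some $b\ge1$, then $x$ is the only minimizer of $(P^0_{1,w})$. \qed
\end{theorem}

When $\eta>0$, one trivial situation has to be set aside. We call (\ref{P}) \emph{degenerate} if $w=0$ and some $z$ supported in $T$ has $\|Az-y\|<\eta$. All nearby vectors supported in $T$ are then feasible and have cost zero. This cannot occur if $w>0$ or $\eta=0$.

Fix $A,N,T,w$ and $\kappa\in[0,1)$. We say that \emph{uniqueness holds at level $\kappa$} if, for every $x$ with support $N$, every $\eta\ge0$ and every $e$ with $\|e\|\le\kappa\eta$,
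\begin{itemize}
\item the problem (\ref{P}), unless degenerate, has exactly one minimizer, and
\item this minimizer is $x$ when $\eta=0$.
\end{itemize}
Thus uniqueness at any level includes the conclusion of Theorem \ref{thm:NSS}. A tolerance exceeding the noise level was used earlier in \cite{DET}, to control the support under a coherence assumption.

\section{Uniqueness of solution under an orthogonality condition}
We need two lemmas. The first restates the standard optimality conditions (compare \cite{ZYC,Tib}) in a form from which the data have been eliminated.

\begin{lemma}\label{lem:wit}
Suppose that $A_S$ has independent columns and that uniqueness fails at level $\kappa$. After changing the signs of some columns of $A$, there are $\gamma\in\R^m\setminus\{0\}$, $h\in\R^n\setminus\{0\}$ and $g\in\R^n$ such that, with $\sigma=A'\gamma$,
\begin{enumerate}
\item[(a)] $0\le\sigma_i\le w_i$ for all $i$;
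\item[(b)] $Ah=0$, and $\sigma_i=1$ whenever $i\notin S$ and $h_i\ne0$;
\item[(c)] $\sigma_ig_i=-w_i|g_i|$ for all $i\notin N$;
\item[(d)] $\|\gamma-Ag\|\le\kappa\|\gamma\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
It is enough to obtain (a) and (b) for $|\sigma_i|$, since the signs of $a_i,g_i,h_i$ can be changed together. Minimizers exist, because $x$ is feasible and the injectivity of $A_T$ makes the feasible sublevel sets bounded.

Suppose first that $\eta>0$ and that a nondegenerate problem has minimizers $\hat x\ne\tilde x$. The optimal value is positive. Otherwise both minimizers would be zero (if $w>0$), or both would be the least squares solution supported in $T$ (if $w=0$). As $x$ is strictly feasible, there is a Lagrange multiplier $\lambda\ge0$ for the constraint $\frac12\|Az-y\|^2\le\frac12\eta^2$, and $\lambda>0$ because the optimal value is positive. So every minimizer, including $(\hat x+\tilde x)/2$, has residual norm $\eta$. Hence $A\hat x=A\tilde x$. Put
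$$
\gamma=\lambda(y-A\hat x),\qquad g=\lambda(x-\hat x),\qquad h=\hat x-\tilde x .
$$
Then $\sigma$ is a subgradient of $\|\cdot\|_{1,w}$ at both minimizers, which gives (a)--(c). Moreover $\gamma-Ag=\lambda e$ and $\|\gamma\|=\lambda\eta$, which gives (d).

Suppose next that $\eta=0$ and that $\hat x\ne x$ is a minimizer. Put $h=\hat x-x$. The dual linear program maximizes $\ip y\gamma$ subject to $|a_i'\gamma|\le w_i$. Let $\gamma$ be its solution of least norm. Complementary slackness gives (b), and $\gamma\ne0$ because $h$ cannot be supported in $S$. The optimality conditions for minimizing $\frac12\|\gamma\|^2$ over the polyhedron of dual solutions give $\gamma=\lambda y-Az$, with $\lambda\ge0$ and $\sigma_iz_i=w_i|z_i|$ for all $i$. Thus $g=\lambda x-z$ satisfies (c) and $Ag=\gamma$.
\end{proof}

Changing the signs of columns affects none of the constants used in this paper.

Fix $1\le b\le n$. Let $\|z\|_*$ be the infimum of all $R$ such that $(|z_i|)_i$ is a convex combination of nonnegative $b$-sparse vectors of norm at most $R$. This is a form of the support norm of \cite{AFS}. We have
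\begin{equation}\label{flat}
\|z\|_1=\sqrt b\,M,\quad \|z\|_\infty\le H/\sqrt b\quad\Longrightarrow\quad \|z\|_*^2\le M\max(M,H).
\end{equation}
Indeed, let $\lambda=\max(M,H)/\sqrt b$ and apply Lemma \ref{lem:maj} with $v=(\lambda,\dots,\lambda,\lambda_0,0,\dots,0)$, where $0\le\lambda_0\le\lambda$ and $\|v\|_1=\|z\|_1$. This $v$ is $b$-sparse and $\|v\|^2\le\lambda\|z\|_1$.

The second lemma shows that one side of the orthogonality bound survives when the supports overlap.

\begin{lemma}\label{lem:overlap}
Suppose that $\delta_b+\theta_b\le1$. If $z_i\tilde z_i\ge0$ for all $i$, then
$\ip{Az}{A\tilde z}\ge-\theta_b\|z\|_*\|\tilde z\|_*$.
In particular, $|\ip{Az}{A\tilde z}|\le\theta_b\|z\|_*\|\tilde z\|_*$ when the supports are disjoint.
\end{lemma}
\begin{proof}
By bilinearity and scaling, it suffices to show $\ip{Az}{A\tilde z}\ge-\theta_b$ for $b$-sparse unit vectors with $z_i\tilde z_i\ge0$. Define random vectors $Z,\tilde Z$, independently for each $i$ in the union of the supports, by
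$$
(Z_i,\tilde Z_i)=\begin{cases}(z_i+\tilde z_i,\,0)&\text{with probability } z_i/(z_i+\tilde z_i),\\ (0,\,z_i+\tilde z_i)&\text{otherwise,}\end{cases}
$$
and let them vanish elsewhere. They are $b$-sparse, have disjoint supports, and have means $z$ and $\tilde z$. Also $\|Z\|\|\tilde Z\|\le\frac12\|z+\tilde z\|^2=1+\ip z{\tilde z}$. Therefore
$$
\ip{Az}{A\tilde z}=\E\ip{AZ}{A\tilde Z}+\sum_i\|a_i\|^2z_i\tilde z_i
\ge-\theta_b(1+\ip z{\tilde z})+(1-\delta_b)\ip z{\tilde z}\ge-\theta_b .
$$
For disjoint supports, apply the first assertion to $\tilde z$ and to $-\tilde z$.
\end{proof}

Our first uniqueness result follows. As in \cite{FTZ}, the proof bounds the scaled residual $\gamma$ from both sides. Here the lower bound comes from the null vector $h$, and the size of the support of a minimizer plays no part.

\begin{theorem}\label{thm:roc}
Let $w\in[0,1]$, $\kappa\in[0,1)$ and $\max(K,1)\le b\le n$. If
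\begin{equation}\label{roc}
\delta_b+\Big(1+\frac{tw^2+u}{b\,(1-\kappa^2)}\Big)\theta_b<1,
\end{equation}
then uniqueness holds at level $\kappa$.
\end{theorem}
\begin{proof}
Put $\alpha=1-\delta_b$, $\theta=\theta_b$ and $\epsilon=\theta/\alpha<1$. The columns of $A_S$ are independent. Suppose that uniqueness fails, and take $\gamma,g,h$ from Lemma \ref{lem:wit}.

For $z\ne0$, let $B$ index $b$ entries of largest modulus, and put $H=\|z_B\|$ and $M=\|z_{B^c}\|_1/\sqrt b$. By (\ref{flat}) and Lemma \ref{lem:overlap},
$$
\|Az\|\|Az_B\|\ge\ip{Az}{Az_B}\ge\|Az_B\|^2-\theta H\sqrt{M\max(M,H)} .
$$
Dividing by $\|Az_B\|$, which is at least $\sqrt\alpha H$, we get
\begin{equation}\label{basic}
\|Az\|\ge\sqrt\alpha\,\Big(H-\epsilon\sqrt{M\max(M,H)}\Big).
\end{equation}

\emph{Step 1: an upper bound on $\|\gamma\|$.} Let $H,M$ refer to $g$. By (d), $Ag\ne0$ and $2\ip\gamma{Ag}\ge(1-\kappa^2)\|\gamma\|^2+\|Ag\|^2$. Using (a), (c) and $L\le K\le b$, we obtain
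$$
0<\sqrt{1-\kappa^2}\,\|\gamma\|\|Ag\|\le\ip\sigma g\le\sqrt L\|g_N\|-\|g_{S^c}\|_1\le\sqrt L\,(H-M).
$$
So $M<H$. Let $\lambda=(1+\sqrt{1-\epsilon^2})/2$. Since $4\lambda(1-\lambda)=\epsilon^2$, we have $\epsilon\sqrt{MH}\le(1-\lambda)H+\lambda M$. Thus (\ref{basic}) gives $\|Ag\|\ge\sqrt\alpha\,\lambda(H-M)$. As $\lambda^2\ge\sqrt{1-\epsilon^2}$, it follows that
\begin{equation}\label{upper}
(1-\kappa^2)\|\gamma\|^2\le\frac{L}{\alpha\sqrt{1-\epsilon^2}} .
\end{equation}

\emph{Step 2: a lower bound on $\|\gamma\|$.} Now let $B,H,M$ refer to $h$. Since $Ah=0$ and $\epsilon<1$, (\ref{basic}) forces $M>H$, and then $0<H\le\epsilon M$. Let $\tau=\min_{i\in B}|h_i|$, and define
$$
f_i=\min(|h_i|,\tau)\quad(i\notin S),\qquad f_i=0\quad(i\in S).
$$
The sum of $\min(|h_i|,\tau)$ over all $i$ is $b\tau+\sqrt bM$, and $S$ contributes at most $b\tau$. Hence $\|f\|_1\ge\sqrt bM=\|h_{B^c}\|_1$. Scale $h$ so that $\|f\|_1=\sqrt b$. Then $M\le1$, $H\le\epsilon$ and $\tau\le\epsilon/\sqrt b$.

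Write $f=f^++f^-$ according to the sign of $h_i$, and put $\tilde f=f^+-f^-$ and $z=h-\tilde f$. Then $z_i\tilde f_i\ge0$, $|z_i|\le|h_i|$ and $\|z\|_1=\|h\|_1-\|f\|_1\le\|h_B\|_1$. Lemma \ref{lem:maj}, with $v=|h_B|$, gives $\|z\|_*\le H\le\epsilon$, and (\ref{flat}) gives $\|\tilde f\|_*\le1$. Since $A\tilde f=-Az$, Lemma \ref{lem:overlap} yields
$$
\|A\tilde f\|^2=-\ip{Az}{A\tilde f}\le\theta\epsilon .
$$
Let $\mu_\pm=\|f^\pm\|_1/\sqrt b$, so that $\mu_++\mu_-=1$. By (\ref{flat}),
$$
16\|f^+\|_*^2\|f^-\|_*^2\le16\mu_+\mu_-\max(\mu_+,\epsilon)\max(\mu_-,\epsilon)
\le\max\Big(1,\frac{64\epsilon}{27},4\epsilon^2\Big)\le\frac1{1-\epsilon^2}.
$$
Here we used $\mu(1-\mu)\le\frac14$ and $\mu^2(1-\mu)\le\frac4{27}$ on $[0,1]$, and $\epsilon(1-\epsilon^2)\le\frac2{3\sqrt3}<\frac{27}{64}$. Consequently
$$
\|Af\|^2=\|A\tilde f\|^2+4\ip{Af^+}{Af^-}\le\theta\epsilon+\frac\theta{\sqrt{1-\epsilon^2}}\le\frac{\theta(1+\epsilon)}{\sqrt{1-\epsilon^2}} .
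$$
By (b), $\ip\gamma{Af}=\|f\|_1=\sqrt b$. Thus
\begin{equation}\label{lower}
\|\gamma\|^2\ge\frac{b\sqrt{1-\epsilon^2}}{\theta(1+\epsilon)} .
\end{equation}
Together, (\ref{upper}) and (\ref{lower}) give $b(1-\kappa^2)(\alpha-\theta)\le L\theta$, contrary to (\ref{roc}).
\end{proof}

\begin{remark}
Take $b=K$. Since $L/K\le\rho^2\le\rho$ and $\theta_K\le\theta_{K,2K}$, condition (\ref{nss}) implies (\ref{roc}) for every $\kappa<1$ with $\kappa^2\le1-\rho$. So Theorem \ref{thm:roc} contains Theorem \ref{thm:NSS}, and the hypothesis of the latter already gives uniqueness for noisy data at these levels. When $w=1$ and $T\subseteq N$, our condition reads $\delta_s+\frac{2-\kappa^2}{1-\kappa^2}\theta_s<1$.
\end{remark}

\begin{remark}
If only $\eta=0$ is of interest, smaller coefficients are known. The coefficient $1$ follows from Theorem \ref{thm:CZ} at sparsity $K$, through the null space property, and \cite{CL2} gives refinements for accurate $T$. We do not improve on these at $\eta=0$. Theorem \ref{thm:sharp} shows that they cannot ensure uniqueness at all levels, because the coefficient has to grow like $L/(b(1-\kappa^2))$.
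\end{remark}

\section{Uniqueness of solution under an isometry condition}
Let $\delta_{S,b}$ be the least $\delta$ such that (\ref{rip}) holds for every $z$ with at most $b$ nonzero entries outside $S$. This is the constant of the weak restricted isometry property of Cand\`es and Plan \cite{CP}. Clearly $\delta_{S,b}\le\delta_{K+b}$. For $\delta,\kappa\in[0,1)$, put
$$
\Gamma=\frac{1+\delta}{1-\delta},\qquad\Lambda=\frac{1+\kappa}{1-\kappa},\qquad\beta=\frac\kappa{\sqrt{1-\kappa^2}} .
$$
The threshold is given by the function
\begin{equation}\label{Phi}
\Phi=\Phi(\delta,\kappa)=\max_{1/\Gamma\le p\le1}\,(\Gamma p-1)\big(\sqrt{1-p}+\beta\sqrt p\big)^2 .
\end{equation}
It satisfies $\Phi(\delta,0)=\delta^2/(1-\delta^2)$ and
\begin{equation}\label{Phi0}
\Phi_0-\frac14\le\Phi\le\Phi_0,\qquad\text{where}\quad\Phi_0=\frac{(\Gamma-1)\Lambda}4=\frac{\delta(1+\kappa)}{2(1-\delta)(1-\kappa)} .
\end{equation}
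For the upper bound, use $\Gamma p-1\le(\Gamma-1)p$ and $\sqrt{p(1-p)}+\beta p\le(\beta+\sqrt{1+\beta^2})/2=\sqrt\Lambda/2$. For the lower bound, the expression in (\ref{Phi}) equals $\Phi_0-\frac14$ at $p=(1+\kappa)/2$, and this value is negative if $p<1/\Gamma$.

We again need two lemmas. Write $X(p)=\Gamma p-1$ and $Y(p)=(1-p)X(p)$.

\begin{lemma}\label{lem:calc}
For $1/\Gamma\le p\le\bar p\le1$,
$$
\Psi(p,\bar p):=Y(p)+2\beta\sqrt{pX(p)Y(\bar p)}+\beta^2pX(\bar p)\le\Phi .
$$
\end{lemma}
\begin{proof}
The expression in (\ref{Phi}) is $\Psi(p,p)$. If $\beta=0$, then $\Psi(p,\bar p)=\Psi(p,p)$. If $p=1/\Gamma$, then $\Psi(p,\bar p)\le\Psi(\bar p,\bar p)$. It remains to exclude a maximum of $\Psi$ with $\beta>0$ and $1/\Gamma<p<\bar p$. At such a point $\bar p<1$, since $\partial\Psi/\partial\bar p\to-\infty$ as $\bar p\to1$. So both partial derivatives vanish. Let $R=\sqrt{pX(p)Y(\bar p)}>0$, and let $\dot Y$ be the derivative of $Y$. From $\partial\Psi/\partial\bar p=0$ we get $\dot Y(\bar p)=-\beta\Gamma R/X(p)$. As $Y$ is concave, $\dot Y(p)\ge\dot Y(\bar p)$, and so
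$$
\frac{\partial\Psi}{\partial p}=\dot Y(p)+\frac{\beta\Gamma R}{X(p)}+\frac{\beta R}p+\beta^2X(\bar p)>0,
$$
a contradiction.
\end{proof}

Fix $\gamma\in\R^m$ and $F\subseteq[n]$. Call $U\subseteq F^c$ \emph{admissible} if $A_{F\cup U}$ has independent columns and the orthogonal projection of $\gamma$ onto their span is $Ag^U$, where $g^U$ is supported in $F\cup U$ and $g_i^U<0$ for all $i\in U$.

\begin{lemma}\label{lem:desc}
From every nonempty admissible set one can remove an element so that the set remains admissible.
\end{lemma}
\begin{proof}
Let $g=g^U$, and let $Q$ be the inverse of the Gram matrix of $A_{F\cup U}$. Choose $i\in U$ minimizing $|g_i|/\sqrt{Q_{ii}}$. The vector with entries $g_l-g_iQ_{li}/Q_{ii}$ vanishes at $i$ and satisfies the normal equations for the remaining columns. For $l\in U\setminus\{i\}$, positive definiteness gives
$|g_iQ_{li}|/Q_{ii}<|g_i|\sqrt{Q_{ll}/Q_{ii}}\le|g_l|$. Hence these entries stay negative.
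\end{proof}

\begin{theorem}\label{thm:ric}
Let $w\in[0,1]$ and $\delta,\kappa\in[0,1)$. If $\delta_{S,b}\le\delta$ for an integer $b$ with
\begin{equation}\label{ric}
b>1+(tw^2+u)\,\Phi(\delta,\kappa),
\end{equation}
then uniqueness holds at level $\kappa$. In particular, it holds if $\delta_r\le\delta$ for some $r>K+1+L\Phi_0$.
\end{theorem}
\begin{proof}
Uniqueness is unaffected by scaling $A$. We may therefore assume that
\begin{equation}\label{norm}
\|z\|^2\le\|Az\|^2\le\Gamma\|z\|^2
\end{equation}
whenever $z$ has at most $b$ nonzero entries outside $S$. Suppose that uniqueness fails, and take $\gamma,g,h$ from Lemma \ref{lem:wit}.

\emph{Step 1: choice of $g$.} Let $F=N\cup\{i:w_i=0\}\subseteq S$ and $E=\{i\notin F:\sigma_i=w_i\}$. By (a) and (c), $g$ lies in the polyhedral cone of vectors that are supported in $F\cup E$ and nonpositive on $E$. Replace $g$ by a minimizer of $\|\gamma-Ag\|$ over this cone whose support $U$ in $E$ is as small as possible. Then (d) still holds. The columns of $A_{F\cup U}$ are independent, for otherwise a null vector could be used to shrink $U$. Small changes of the coordinates in $F\cup U$ stay in the cone, so $U$ is admissible and $g=g^U$. Thus
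\begin{equation}\label{angle}
g\ne0,\qquad\gamma-Ag\perp Ag,\qquad\|\gamma-Ag\|\le\beta\|Ag\| .
\end{equation}

\emph{Step 2: the support of $g$.} Put $J=U\setminus S$ and $j=|J|$, and assume for the moment that $j\le b$. Define $\ell>0$ and $p\in[1/\Gamma,1]$ by $\|Ag\|^2=\ell p$ and $\|g\|^2=\ell p^2$. The normal equations say that $a_i'Ag=\sigma_i$ on $F\cup U$. Hence
\begin{equation}\label{energy}
\ell p=\ip\sigma g\le\ip{\sigma_S}{g_S}=\ip{Ag}{Ag_S}\le\sqrt L\,\|g\| ,
\end{equation}
and in particular $\ell\le L$.

Let $G$ be any symmetric matrix with $I\preceq G\preceq\Gamma I$ that has the Gram matrix of $A_{S\cup J}$ as a principal block. Regard $g$ as a vector on the index set of $G$, equal to zero outside that block. From $(G-I)(\Gamma I-G)\succeq0$ we get $\|Gg\|^2\le\ell((1+\Gamma)p-\Gamma p^2)$. By (\ref{energy}) and the Cauchy--Schwarz inequality, $\|(Gg)_S\|^2\ge\ell$. Subtracting gives
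\begin{equation}\label{off}
\sum_{i\notin S}(Gg)_i^2\le\ell\,Y(p).
\end{equation}
Now $(Gg)_i=1$ on $J$. Taking for $G$ the Gram matrix itself, we find that $j\le L\Phi<b-1$.

This argument applies to every admissible subset of $E$ that has a nonzero coefficient vector and at most $b$ elements outside $S$. If we had $j>b$, repeated use of Lemma \ref{lem:desc} would give such a set with exactly $b$ elements outside $S$, which is impossible. So $j<b-1$ in all cases, and $d:=b-1-j\ge1$.

\emph{Step 3: an averaged column.} By (\ref{norm}), $h$ has more than $b$ nonzero entries outside $S$, and so more than $d$ outside $S\cup J$. We can thus scale $h$ so that the vector
$$
f_i=\min(|h_i|,1)\quad(i\notin S\cup J),\qquad f_i=0\quad(i\in S\cup J)
$$
has $\|f\|_1=d$. Put $q=Af/\sqrt d$. By (b), $\ip\gamma q=\sqrt d$.

Write $f=f^++f^-$ according to the sign of $h_i$. By Lemma \ref{lem:maj}, $f^\pm$ is the mean of a random vector $\xi^\pm\in\{0,1\}^n$ with at most $\lceil\|f^\pm\|_1\rceil$ ones. Take $\xi^+$ and $\xi^-$ independent, and put
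$$
\xi=\xi^++\xi^-,\qquad\zeta=h+(\xi^+-f^+)-(\xi^--f^-).
$$
The vector $\xi$ has at most $d+1$ ones, and $\E\|\xi\|^2=d$. Let $i\notin S\cup J$. If $|h_i|<1$, then $|\zeta_i|=\xi_i$. If $|h_i|\ge1$, then $\xi_i=1$ and $\zeta_i=h_i$. Hence $\|\zeta\|\ge\|\xi\|$, and $\zeta$ has at most $j+d+1=b$ nonzero entries outside $S$. Independence, $Ah=0$ and (\ref{norm}) now give the key estimate
$$
V:=\E\|A(\xi-f)\|^2=\E\|A\zeta\|^2\ge d .
$$
For $z$ supported in $S\cup J$ and $\lambda\in\R$, consider the quadratic form
$$
\E\big\|A\big(z+\lambda\xi/\sqrt d\big)\big\|^2=\|Az+\lambda q\|^2+\lambda^2V/d .
$$
By (\ref{norm}), its matrix $G$ satisfies $I\preceq G\preceq\Gamma I$. The last coordinate of $Gg$ is $\omega:=\ip q{Ag}$. From (\ref{off}) and $V\ge d$ we obtain
\begin{equation}\label{two}
j+\omega^2\le\ell\,Y(p),\qquad\|Az+q\|^2\le\Gamma\|z\|^2+\Gamma-1 .
\end{equation}

\emph{Step 4: the contradiction.} By the first inequality of (\ref{two}), $\omega^2=\ell X(p)(1-\bar p)$ for some $\bar p\in[p,1]$. We take $\bar p=1$ if $X(p)=0$. Let $q_\perp$ be the component of $q$ orthogonal to $Ag$. We claim that $\|q_\perp\|^2\le X(\bar p)$.

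If $X(p)=0$, this follows from (\ref{two}) with $z=0$. Otherwise, the choice $z=\omega g/(\ell pX(p))$ gives $\|q\|^2\le\Gamma-1-\omega^2/(\ell pX(p))$. Therefore
$$
\|q_\perp\|^2=\|q\|^2-\frac{\omega^2}{\ell p}\le\Gamma-1-\frac{(1-\bar p)(1+X(p))}p=X(\bar p),
$$
as claimed. By (\ref{angle}),
$$
\sqrt d=\omega+\ip{\gamma-Ag}{q_\perp}\le|\omega|+\beta\sqrt{\ell pX(\bar p)} .
$$
Squaring, adding $j$, and using (\ref{two}) and Lemma \ref{lem:calc}, we get
$b-1=j+d\le\ell\,\Psi(p,\bar p)\le L\Phi$. This contradicts (\ref{ric}). The last assertion of the theorem follows from (\ref{Phi0}) with $b=r-K$.
\end{proof}

\begin{remark}
When $\kappa=0$, the term $1$ in (\ref{ric}) can be dropped. In that case $\gamma=Ag$, and Step 2 gives $j<b$. Enlarge $J$ to $b$ indices outside $S$ using the support of $h$, and apply (\ref{off}) to the Gram matrix of these columns and those of $A_S$. This gives $b\le L\Phi(\delta,0)$. Hence $\delta_{S,b}<\sqrt{b/(b+L)}$ suffices at level $0$.

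For $w=1$ and $T\subseteq N$, this is the bound in Theorem \ref{thm:CZ}. For general $w$ and $T\subseteq N$ it contains Theorem \ref{thm:CL}, because $L=\|w1_N+(1-w)1_{N\setminus T}\|^2\le\tilde L$. The inequality is strict when $0<w<1$ and $k,u\ge1$.
\end{remark}

\begin{remark}
For $w=0$ and $u\le k$, exact recovery is deduced in \cite{NSS} from $\delta_{3K}<\sqrt2/(1+2\sqrt2)\approx0.369$. Take $b=2K$ with $K\ge2$, so that $b-1\ge3L$. As $\Phi_0<3$ at $\delta=0.37$ and $\kappa=0.8$, the same hypothesis gives uniqueness for all noise with $\|e\|\le0.8\,\eta$.
\end{remark}

\begin{remark}
Let $A$ have independent, equally likely entries $\pm1/\sqrt m$. For a fixed $S$, the covering argument of \cite{BDDW} gives $\delta_{S,b}\le\frac12$ with high probability once $m$ exceeds a constant multiple of $K+b\log n$. Thus $O\big(K+(1+\frac{L}{1-\kappa})\log n\big)$ measurements give uniqueness at level $\kappa$, with no assumption of general position.
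\end{remark}

\section{Sharpness of the uniqueness conditions}
In this section $S^c\ne\emptyset$, $c$ is the vector with entries $w_i$ on $N$ and zero elsewhere, and $\sigma=c+1_{S^c}$. Note that $\|c\|^2=L$. The following lemma is a converse to Lemma \ref{lem:wit}.

\begin{lemma}\label{lem:conv}
Suppose that $A'\gamma=\sigma$ and that $A$ has a nonzero null vector $h$ supported in $N\cup S^c$. Then uniqueness fails at level $\kappa$ in each of the following cases:
\begin{enumerate}
\item $\|\gamma-Ag\|\le\kappa\|\gamma\|$ for some $g$ that is supported in $N\cup S^c$ and negative on $S^c$;
\item $Ac\ne0$ and the angle between $\gamma$ and $Ac$ is less than $\arcsin\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second case reduces to the first, by taking for $g$ a suitable multiple of $c$ minus a small positive multiple of $1_{S^c}$. In the first case, choose $x$ with support $N$ and $x_i>|g_i|$ on $N$. Put $\hat x=x-g$, $y=A\hat x+\gamma$ and $\eta=\|\gamma\|$. Then $e=\gamma-Ag$ has norm at most $\kappa\eta$, and $\hat x$ is feasible, positive on $N\cup S^c$ and zero elsewhere. Every feasible $z$ satisfies
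$$
\|z\|_{1,w}\ge\ip\gamma{Az}\ge\ip\gamma y-\eta^2=\ip\sigma{\hat x}=\|\hat x\|_{1,w}>0 .
$$
So the problem is nondegenerate and $\hat x$ is a minimizer. Since $\ip\sigma h=0$, the vector $\hat x+\lambda h$ is also a minimizer for all small $|\lambda|$.
\end{proof}

Counterexamples to recovery are usually multiples of the projection $I-hh'$, as in \cite{DG,CZ2}. For the first three parts below we add a second term of rank one to this Gram matrix.

\begin{theorem}\label{thm:sharp}
Fix $N,T,w$ with $L>0$, numbers $\delta,\kappa\in[0,1)$ and positive integers $b,r$. In each of the cases 1)--3), for all large $n$ with $n-K$ even, there is $A\in\R^{(n-1)\times n}$ with the stated property for which uniqueness fails at level $\kappa$.
\begin{enumerate}
\item If $b<L\Phi(\delta,\kappa)$, one can have $\delta_{S,b}\le\delta$.
\item If $r<L\Phi_0$, one can have $\delta_r\le\delta$.
\item If $0\le C<L\Lambda/(4b)$, one can have $\delta_b+C\theta_b<1$.
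\end{enumerate}
Moreover, Theorem \ref{thm:roc} becomes false if the summand $1$ in the coefficient of $\theta_b$ is replaced by any constant $C_0<1$.
\end{theorem}
\begin{proof}
Let $h$ be a unit vector that vanishes on $S$ and has entries $\pm(n-K)^{-1/2}$ on $S^c$, with sum zero. For $\phi\ge0$ and
$$
0<\psi<\psi_0:=\frac{\phi+\beta}{1+\phi^2},
$$
put $v=(\phi c+\psi^{-1}1_{S^c})/\sqrt L$. Both $v$ and $\sigma$ are orthogonal to $h$. Hence there is $A\in\R^{(n-1)\times n}$ with
$$
A'A=I-hh'+vv',\qquad Ah=0 .
$$
Let $g=\sigma-\ip\sigma v\,v/(1+\|v\|^2)$ and $\gamma=Ag$. Then $A'\gamma=\sigma$, and
$$
\|\gamma\|^2=\min_{\lambda\in\R}\big(\|\sigma-\lambda v\|^2+\lambda^2\big)\le L\big((1-\phi\psi)^2+\psi^2\big),
$$
by the choice $\lambda=\psi\sqrt L$. Also $\ip\gamma{Ac}=L$ and $\|Ac\|^2=L(1+\phi^2)$. With $D=\psi(1+\phi^2)-\phi<\beta$, we get
$$
\frac{\|\gamma\|^2\|Ac\|^2}{\ip\gamma{Ac}^2}\le\big((1-\phi\psi)^2+\psi^2\big)(1+\phi^2)=1+D^2 .
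$$
If $D\ge0$, the angle between $\gamma$ and $Ac$ has tangent less than $\beta$, and the second case of Lemma \ref{lem:conv} applies. If $D<0$, the entries of $g$ on $S^c$ equal $D/(\psi(1+\|v\|^2))<0$, and the first case applies. So uniqueness fails for $A$ and for all its positive multiples.

It remains to estimate the constants. If $z$ has at most $l$ nonzero entries outside $S$, then $\ip hz^2\le l\|z\|^2/(n-K)$. The term $hh'$ therefore contributes $o(1)$ as $n\to\infty$. In each case we fix $\psi$ close enough to $\psi_0$, and then take $n$ large.

1) Let $p$ attain the maximum in (\ref{Phi}), and let $\phi=\sqrt{(1-p)/p}$. Then $\Phi=(\Gamma-1-\phi^2)\psi_0^2$. For unit vectors $z$ with at most $b$ nonzero entries outside $S$,
$$
1-o(1)\le\|Az\|^2\le1+\phi^2+\frac b{L\psi^2}<\Gamma .
$$
So a multiple of $A$ has $\delta_{S,b}\le\delta$.

2) Let $\phi=\Lambda^{-1/2}$. Then $\psi_0=\sqrt\Lambda/2$ and $\phi\psi<\frac12$, so $\|v\|_\infty^2=1/(L\psi^2)$. For $r$-sparse unit vectors, $1-o(1)\le\|Az\|^2\le1+r/(L\psi^2)<\Gamma$. Again a multiple of $A$ has the required property.

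3) With $\phi$ as in 2), we have $\theta_b\le b/(L\psi^2)+o(1)$. The minimum of $\|Az\|^2$ over $b$-sparse unit vectors is at least $1-o(1)$, and so exceeds $C\theta_b$. This comparison is invariant under scaling. After scaling $A$ to have operator norm at most $1$, that minimum equals $1-\delta_b$.

For the last assertion, take $N=T$, $b=K$, $w=1/K$ and $n=K+l$ with $l$ odd. Then $L=1/K$. Let $h$ equal $-1$ at $(l+1)/2$ indices outside $T$ and $1$ elsewhere, so that $\ip\sigma h=0$. Choose $A$ with $A'A=I-hh'/n$, and let $\gamma=A\sigma$. Then $\delta_K,\theta_K\le K/n$, and hence $\delta_K+C\theta_K<1$ for every $C<l/K$. On the other hand,
$$
A'\gamma=\sigma,\qquad\|\gamma\|^2=l+1/K,\qquad\ip\gamma{A1_T}=1,\qquad\|A1_T\|^2=Kl/n .
$$
By Lemma \ref{lem:conv}, uniqueness fails for all $\kappa>\kappa_0$, where $1/(1-\kappa_0^2)=(Kl+1)l/n$. For this value,
$$
\frac L{K(1-\kappa_0^2)}=\frac lK-\frac ln\Big(1-\frac1{K^2}\Big).
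$$
Choose $K$ and $l$ so that $\frac ln(1-K^{-2})>C_0$, and take $\kappa$ slightly above $\kappa_0$. Then $C_0+L/(K(1-\kappa^2))<l/K$, so the modified condition holds while uniqueness fails.
\end{proof}

\begin{remark}
By part 1) and Theorem \ref{thm:ric}, the bound $\delta_{S,b}\le\delta$ guarantees uniqueness if $b>L\Phi+1$ and does not if $b<L\Phi$. By part 2), the critical order for the ordinary constant lies between $L\Phi_0$ and $L\Phi_0+K+1$. Finally,
$$
\frac1{1-\kappa^2}-\frac\Lambda4=\frac{3+\kappa}{4(1+\kappa)}\le\frac34 .
$$
So part 3) shows that, whenever $L>0$, the coefficient of $\theta_b$ in (\ref{roc}) exceeds the best one valid in all dimensions by at most $7/4$. The ratio of the two tends to $1$ as $\kappa\to1$.
\end{remark}

\begin{remark}
For $\delta>0$ we have $\Phi_0\to\infty$ as $\kappa\to1$. Thus, if $L>0$ and one assumes only $\|e\|\le\eta$, as the stability theorems do, no condition $\delta_r\le\delta$ with fixed $r$ and $\delta>0$ implies uniqueness.
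\end{remark}

\section{Conclusion}
We have extended the uniqueness theorem for the weighted 1-norm problem from exact to noisy data, for all $w\in[0,1]$, under a condition that is weaker than that of \cite{NSS} when the data are exact. The prior information enters the threshold through $tw^2+u$, and the noise through its ratio $\kappa$ to the tolerance. For the weak isometry constant the threshold is exact up to one unit in the order. For the ordinary isometry constant a gap of $k+u+1$ in the order remains, and for the orthogonality condition a gap of at most $7/4$ in the coefficient. The counterexamples use large $n$, so better conditions may hold in a fixed small dimension.

\end{document}
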